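# Rearrangement and Entropy on Compact Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random rotation is applied to an independent random point on the sphere $S^k$, $k\ge2$. If both have densities, the entropy of the result does not increase when the densities are replaced by their symmetric decreasing rearrangements. This follows from a Riesz–Sobolev inequality on the sphere in which all three functions are arbitrary. The sphere $S^k$ dominates in the same way every homogeneous space of a compact connected Lie group whose stabilizer moves each non-zero tangent vector in an orbit of dimension at least $k-1$. A Brunn–Minkowski inequality follows, and it is sharp on spheres. For distributions on the group itself we prove a linear version of the comparison. It bounds rate distortion functions from below, and on $SO(n)$, $n\ne4$, it gives the exact worst-case exponential rate at which convolution powers converge to the uniform distribution.

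## 1. Introduction

Convolution brings a distribution closer to uniform, and a basic question is how small this effect can be. In Euclidean space the Riesz–Sobolev inequality [16, 17] shows that the effect is smallest when the densities are radial and decreasing. Its consequences for entropy were developed in [19]. The same holds on the circle [1], and the circle dominates every compact connected Abelian group [6, 18].

Harremoës [10] studied the question on general compact groups. He expressed the rate distortion function of the uniform distribution through a partition function, and proved that aperiodic convolution powers with finite divergence converge exponentially fast. He also noted that a distribution on a symmetry group induces a distribution on the symmetric object. Here we look for the extremal distributions, on the object as well as on the group.

**Example 1.** Let $A$ and $B$ each be half of the sphere $S^2$ by area, and let $C$ be half of $SO(3)$ by Haar measure. Apply a random rotation from $C$ to a random point of $B$. We shall see that the result lies in $A$ with probability at most $1-1/\pi$, whatever the shapes of the three sets. The bound is attained when $A$ and $B$ are the northern hemisphere and $C$ consists of the rotations that keep the north pole in it.

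Write $D$ for information divergence from the uniform distribution and $\sharp$ for symmetric decreasing rearrangement on $S^k$. Our main result, Theorem 9, states for $k\geq 2$ that

$$
\int_{SO(k+1)}\int_{S^k}h(g)\,f_1(x)\,f_2(g^{-1}x)\,dx\,dg\ \le\ \int_{S^k}f_1^\sharp\cdot(h^\sharp*f_2^\sharp)\,dx \tag{1}
$$

for all non-negative measurable $h,f_1,f_2$. In particular $D(P*Q)\le D(P^\sharp*Q^\sharp)$ for absolutely continuous distributions $P$ on the rotation group and $Q$ on the sphere. On the left of (1) the sphere may be replaced by any homogeneous space satisfying the condition on stabilizers in Definition 2.

That condition excludes a group acting on itself by left translation, and we do not prove (1) in that case. For it we obtain a linear comparison, Theorem 4, which suffices to determine the worst-case rate of convergence on $SO(n)$ for $n\neq4$.

Rearrangement inequalities on spheres go back to Baernstein and Taylor [2]; see also [5]. They are proved by reflections, and they require the kernel to be a monotone function of distance. To our knowledge (1) is new for every $k\ge2$, even for kernels that depend only on distance.

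On non-Abelian groups, Kemperman's inequality [13] for product sets does not see the dimension. Dimension-dependent bounds that are asymptotically sharp for small sets were proved in [12, 14]. Ellis, Kindler, Lifshitz and Minzer [7] proved mixing and eigenvalue bounds of the right order, with unspecified constants, for groups of large rank and sets that are not too small. Recent entropy inequalities on compact Abelian groups can be found in [9].

Our proofs examine a hypothetical worst case, and use that its translates are equally bad. Test functions that come from symmetries are familiar from stability arguments [3, 8, 11], and comparison with a model through a differential inequality is familiar from isoperimetric profiles [4]. The Hessian identity in Lemma 7 is a spherical relative of the one used by Mossel and Neeman [15] in Gaussian space.

Section 2 introduces the spaces and the rearrangements. Section 3 contains the linear comparison and its meaning for rate distortion functions. In Section 4 we compute the extremal case of (1), and in Section 5 we prove the inequality. Section 6 treats rates of convergence. The action of $SO(3)$ on $S^2$ serves as a running example.

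## 2. Rearrangement on homogeneous spaces

Throughout, $G$ is a compact connected Lie group, $H$ is a closed subgroup, and $M=G/H$. The Lie algebras are $\mathfrak g$ and $\mathfrak h$. The invariant probability measure on $G$ or $M$ is denoted $U$, and $dg$, $dx$ refer to it. We put $D(P)=D(P\Vert U)$, so the entropy relative to $U$ is $-D(P)$.

Functions on $M$ are identified with functions on $G$ that are invariant under right translation by $H$. If $X\in G$ and $Y\in M$ are independent with densities $p$ and $q$, then $XY$ has density

$$
(p*q)(x)=\int_G p(g)\,q(g^{-1}x)\,dg .
$$

**Definition 2.** Let $k\ge2$ be an integer. The space $M=G/H$ is *$k$-isotropic* if there is an $\mathrm{Ad}(H)$-invariant subspace $\mathfrak p\subseteq\mathfrak g$ such that

- $\mathfrak p$ and $\mathfrak h$ generate the Lie algebra $\mathfrak g$;
- the $H$-orbit of every non-zero vector in $\mathfrak p$ has dimension at least $k-1$.

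The usual choice is $\mathfrak p=\mathfrak h^\perp$, the tangent space of $M$.

**Example 3.** The sphere $S^k=SO(k+1)/SO(k)$ is $k$-isotropic. So is every projective space of real dimension $k\geq2$, because the stabilizer is transitive on unit tangent vectors.

The Stiefel manifold $SO(n)/SO(k)$, $2\le k<n$, is $k$-isotropic. Take for $\mathfrak p$ the off-diagonal blocks, which form $n-k$ copies of $\mathbb R^k$.

The group $SU(n)$, $n\geq2$, under the action $(g_1,g_2)x=g_1xg_2^{-1}$ of $SU(n)\times SU(n)$, is $(2n-1)$-isotropic. The stabilizer acts by the adjoint representation, whose non-zero orbits have dimension at least $2n-2$.

Fix a pole $o\in S^k$ and let $\angle(x,y)$ denote angular distance. Let $v_k(r)$ be the normalized measure of a cap of radius $r$, and let $r_k:[0,1]\to[0,\pi]$ be the inverse of $v_k$. We write $\omega_k$ for the first coordinate of a uniform random point on $S^k$.

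Let $f\ge0$ be measurable on any probability space. Its *rearrangement* $f^\sharp$ is the function on $S^k$ that has the same distribution as $f$ and is a non-increasing function of $\angle(x,o)$. Such functions are called *symmetric decreasing*. If $P$ has density $p$, then $P^\sharp$ has density $p^\sharp$, and $D(P^\sharp)=D(P)$.

Regarding rearrangements as functions of the angle, we convolve them by

$$
(p^\sharp*q^\sharp)(x)=\int_{S^k}p^\sharp(\angle(y,o))\,q^\sharp(\angle(x,y))\,dy .
$$

This is the convolution defined above for $G=SO(k+1)$, when $p^\sharp$ is lifted to the group by $g\mapsto p^\sharp(go)$. If $X,Y,Z$ are independent and uniform on $S^k$, then

$$
\int f_1^\sharp\cdot(f_2^\sharp*f_3^\sharp)=E\big[f_1^\sharp(\angle(X,Y))\,f_2^\sharp(\angle(Y,Z))\,f_3^\sharp(\angle(Z,X))\big], \tag{2}
$$

which is symmetric in the three functions.

For probability densities we write $f\prec\tilde f$ if $\int(f-t)_+\le\int(\tilde f-t)_+$ for all $t\ge0$. Then $\int\Phi(f)\le\int\Phi(\tilde f)$ for every convex $\Phi$. The integral of $f^\sharp$ over the cap around $o$ of measure $\alpha$ equals $\inf_{t\ge0}\{t\alpha+\int(f-t)_+\}$. Hence $f\prec\tilde f$ implies that these cap integrals are ordered.

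## 3. The rate distortion theory

Natural distortion functions on a group are squared distances in a representation. Their partition functions are integrals of matrix coefficients, and these are controlled by the dimension of the orbits alone.

**Theorem 4.** *Let a compact group $K$ act by a continuous orthogonal representation on a Euclidean space $V$. Assume that every non-zero vector has an orbit of dimension at least $k\ge1$. Then, for unit vectors $u,v\in V$ and every continuous convex function $\Phi$ on $[-1,1]$,*

$$
\int_K\Phi(\langle gv,u\rangle)\,dg\le E\,\Phi(\omega_k).
$$

*Proof.* Replace $K$ by its image, a compact Lie group with Lie algebra $\mathfrak k\subseteq\mathfrak{so}(V)$. Bernstein polynomials preserve convexity, so we may assume that $\Phi$ is a polynomial. Put

$$
L\Phi(t)=(1-t^2)\Phi''(t)-kt\,\Phi'(t).
$$

Fix $v$ and define $F(u)=\int_K\Phi(\langle gv,u\rangle)\,dg$ on $V$. We first show that if $u$ maximizes $F$ on the unit sphere, then

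$$
\int_K(L\Phi)(\langle gv,u\rangle)\,dg\ge0. \tag{3}
$$

Write $t=\langle gv,u\rangle$. At the maximum $\nabla F(u)=\mu u$, where $\mu=\int t\,\Phi'(t)\,dg$. The function $F$ is $K$-invariant, so $\nabla F(e^{sA}u)=\mu e^{sA}u$ for all $A\in\mathfrak k$. Differentiation at $s=0$ shows that the Hessian

$$
F''(u)=\int_K\Phi''(t)\,gv\otimes gv\,dg
$$

acts as multiplication by $\mu$ on $\mathfrak ku$. This is a subspace of $u^\perp$ of dimension at least $k$. The Hessian is positive semidefinite, so $\mu\ge0$ and the trace of its compression to $u^\perp$ is at least $k\mu$. That trace equals $\int(1-t^2)\Phi''(t)\,dg$, which proves (3).

Now put $\Phi_\tau=e^{\tau L}\Phi$ for $\tau\geq0$. The eigenfunctions of $L$ are the orthogonal polynomials of $\omega_k$, with eigenvalues $-j(j+k-1)$. Thus $\Phi_\tau$ is a polynomial that tends uniformly on $[-1,1]$ to $E\,\Phi(\omega_k)$ as $\tau\to\infty$.

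Each $\Phi_\tau$ is convex. Indeed, $w=e^{2(k+1)\tau}\Phi_\tau''$ satisfies

$$
\partial_\tau w=(1-t^2)w''-(k+4)t\,w'.
$$

The right side is non-negative wherever $w$ attains its minimum over $[-1,1]$, also at an endpoint. Hence this minimum is non-decreasing in $\tau$.

Finally let $m(\tau)=\max_{|u|=1}\int\Phi_\tau(\langle gv,u\rangle)\,dg$. This function is continuous, and by (3) applied to $\Phi_\tau$ its lower right derivative is non-negative. Therefore $m(0)\le\lim_{\tau\to\infty}m(\tau)=E\,\Phi(\omega_k)$. ∎

For non-trivial $G$ let $k(G)\geq1$ be the least dimension of $G/F$, where $F$ runs over the proper closed subgroups. Theorem 4 applies with $k=k(G)$ to every representation without non-zero fixed vectors.

We have $k(SO(n))=n-1$ for $n\ge2$, $n\ne4$. This is clear for $n=2$. In the other cases $\mathfrak{so}(n)$ is simple, and the claim follows because the isometry group of a connected $d$-dimensional manifold has dimension at most $d(d+1)/2$.

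For $0\le\lambda<1$ define

$$
R_k(\lambda)=\sup_{s\ge0}\{s\lambda-\log E\,e^{s\omega_k}\}.
$$

This is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and we denote its inverse by $\lambda_k$. The standard bound $E\,e^{s\omega_k}\le e^{s^2/(2k+2)}$ gives

$$
\lambda_k(b)^2\le\frac{2b}{k+1}. \tag{4}
$$

Let $k=k(G)$, let $\pi$ be an orthogonal representation without non-zero fixed vectors, and let $u,v$ be unit vectors. The variational formula for divergence and Theorem 4 give, for every distribution $P$ on $G$,

$$
s\int\langle\pi(g)v,u\rangle\,dP(g)\le D(P)+\log E\,e^{s\omega_k}. \tag{5}
$$

For the standard representation of $SO(k+1)$ and $u=v=o$, equality holds for the distribution $P_s$ with density proportional to $e^{s\langle go,o\rangle}$.

**Corollary 5.** *With $k$, $\pi$ and $v$ as above, use the distortion $d(x,y)=\Vert\pi(x)v-\pi(y)v\Vert^2$ on $G$. The rate distortion function of the uniform distribution satisfies*

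$$
R_U(\delta)\ge R_k(1-\delta/2),\qquad 0<\delta\le2.
$$

*Equality holds for the standard representation of $SO(n)$, $n\ne4$.*

*Proof.* Let $X$ be uniform and $E\,d(X,\hat X)\le\delta$. Apply (5) to the conditional distribution of $X$ given $\hat X$, with $u=\pi(\hat X)v$. Averaging and maximizing over $s$ gives $I(X;\hat X)\ge R_k(1-\delta/2)$. For equality take $\hat X$ uniform and $X=\hat XY$, where $Y$ is independent of $\hat X$ with distribution $P_s$ for a suitable $s$. ∎

**Example 6.** For $SO(3)$ we have $k=2$, and $\omega_2$ is uniform on $[-1,1]$. In every representation without non-zero fixed vectors, $\int e^{s\langle\pi(g)v,u\rangle}dg\le(\sinh s)/s$.

## 4. Triangles on the sphere

We now compute the right side of (1) for indicator functions. Let $k\ge2$, let $X,Y,Z$ be independent and uniform on $S^k$, and put

$$
W(\alpha,\beta,\gamma)=\Pr\big\{\angle(X,Y)\le r_k(\alpha),\ \angle(Y,Z)\le r_k(\beta),\ \angle(Z,X)\le r_k(\gamma)\big\}.
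$$

This function is continuous and symmetric on $[0,1]^3$.

Fix $\gamma\in(0,1)$. For $\alpha,\beta\in(0,1)$ write $a=r_k(\alpha)$, $b=r_k(\beta)$, $c=r_k(\gamma)$. Define $\phi\in[0,\pi]$ by letting $\cos\phi$ be the point of $[-1,1]$ nearest to

$$
\frac{\cos c-\cos a\cos b}{\sin a\sin b}.
$$

If a triangle with sides $a,b,c$ exists, then $\phi$ is its angle opposite to $c$. Put

$$
\iota(\phi)=\int_0^\phi\cos\theta\,dv_{k-1}(\theta)\ge0,
$$

and note that

$$
E(\omega_{k-1}-\cos\phi)_+=\iota(\phi)-v_{k-1}(\phi)\cos\phi. \tag{6}
$$

**Lemma 7.** *For fixed $\gamma\in(0,1)$, the function $W$ is $C^2$ in $(\alpha,\beta)\in(0,1)^2$, and*

$$
W_{\alpha\beta}=v_{k-1}(\phi),\qquad
W_{\alpha\alpha}=-\frac{v_k'(b)}{v_k'(a)}\,\iota(\phi),\qquad
W_{\beta\beta}=-\frac{v_k'(a)}{v_k'(b)}\,\iota(\phi).
$$

*In particular $W_{\alpha\alpha}W_{\beta\beta}=\iota(\phi)^2$. Moreover $W\ge\alpha\beta\gamma$, and the convolution of two symmetric decreasing functions is symmetric decreasing.*

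*Proof.* Choose $x,y$ at distance $a$, and let $\ell(a,b)$ be the measure of the lens

$$
\{z:\angle(z,y)\le b,\ \angle(z,x)\le c\}.
$$

Then $W_\alpha=\ell(a,b)$.

For a point $z$ with $\angle(z,y)=b$, let $\theta$ be the angle at $y$ between the directions to $x$ and to $z$. The sphere of such points has normalized area $v_k'(b)$, and on it $\theta$ has distribution function $v_{k-1}$. By the cosine rule, $\angle(z,x)\le c$ is equivalent to $\theta\le\phi$, apart from a null subset of this sphere.

Increasing $b$ moves this sphere outwards with normal speed $1$. Moving $y$ away from $x$ moves it with outward normal speed $-\cos\theta$. Thus

$$
\partial_b\ell=v_k'(b)\,v_{k-1}(\phi),\qquad \partial_a\ell=-v_k'(b)\,\iota(\phi).
$$

Both expressions are continuous for $a,b\in(0,\pi)$. The formulas follow by the chain rule and symmetry.

Since $W$ is concave in $\alpha$, with values $0$ and $\beta\gamma$ at the endpoints, we get $W\ge\alpha\beta\gamma$. The inequality $\partial_a\ell\le0$ says that the convolution of two cap indicators is symmetric decreasing. General symmetric decreasing functions are mixtures of cap indicators. ∎

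On $S^2$ two hemispheres with centers at distance $a$ meet in a set of measure $(\pi-a)/2\pi$. Hence

$$
W(\tfrac12,\tfrac12,\tfrac12)=\int_0^{\pi/2}\frac{\pi-a}{2\pi}\cdot\frac{\sin a}{2}\,da=\frac14\Big(1-\frac1\pi\Big).
$$

Together with the next proposition this proves the claim in Example 1.

## 5. Entropy of convolutions

The following proposition contains the main argument.

**Proposition 8.** *Let $M=G/H$ be $k$-isotropic. Let $f_1,f_2:M\to[0,1]$ and $h:G\to[0,1]$ be measurable, with integrals $\alpha$, $\beta$ and $\gamma$. Then*

$$
\int_M f_1\cdot(h*f_2)\,dx\le W(\alpha,\beta,\gamma).
$$

*Proof.* The cases $\gamma=0$ and $\gamma=1$ are trivial. Convolving $h$ with a smooth approximate identity preserves its bounds and its integral, and the left side is continuous in $h\in L^1$. We may therefore assume that $h$ is smooth. It stays fixed, and we write

$$
T(f_1,f_2)=\int_G\int_G h(xy^{-1})f_1(x)f_2(y)\,dx\,dy=\int f_1\cdot(h*f_2)=\int f_2\cdot(\check h*f_1),
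$$

where $\check h(g)=h(g^{-1})$.

*Step 1: a maximum entropy problem.* Let $\eta(t)=-t\log t-(1-t)\log(1-t)$ be the binary entropy function. For $\varepsilon>0$ put

$$
W^\varepsilon(\alpha,\beta)=W(\alpha,\beta,\gamma)+\varepsilon\alpha(1-\alpha)+\varepsilon\beta(1-\beta).
$$

On all pairs of measurable functions $M\to[0,1]$ consider

$$
\mathcal F(f_1,f_2)=T(f_1,f_2)+\varepsilon\int\eta(f_1)+\varepsilon\int\eta(f_2)-W^\varepsilon\Big(\int f_1,\int f_2\Big).
$$

It suffices to prove $\mathcal F\le2\varepsilon\log2$ and then let $\varepsilon\to0$.

The set of pairs is weakly compact in $L^2\times L^2$. On it $T$ is weakly continuous, since its kernel defines a compact operator. The entropy terms are concave and norm continuous, hence weakly upper semicontinuous. So $\mathcal F$ has a maximizer $(f_1,f_2)$.

If one of the two functions is constant almost everywhere, then $T=\alpha\beta\gamma\le W$ by Lemma 7, and $\mathcal F\le2\varepsilon\log2$. We assume that neither is constant and derive a contradiction. From now on $\alpha,\beta\in(0,1)$ are the integrals of the maximizing pair, and $\phi$ and all derivatives of $W$ are evaluated there.

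*Step 2: first variation.* Vary $f_1$ along line segments. By concavity of $\eta$, the function $f_1$ maximizes

$$
f\mapsto\int\big[(h*f_2-W^\varepsilon_\alpha)f+\varepsilon\eta(f)\big].
$$

This maximization can be done pointwise. The same applies to $f_2$, so

$$
\varepsilon\log\frac{f_1}{1-f_1}=h*f_2-W^\varepsilon_\alpha,\qquad
\varepsilon\log\frac{f_2}{1-f_2}=\check h*f_1-W^\varepsilon_\beta. \tag{7}
$$

In particular $f_1$ and $f_2$ are smooth and bounded away from $0$ and $1$.

Fix an $\mathrm{Ad}(G)$-invariant inner product on $\mathfrak g$. For a smooth function $f$ on $G$ define $\nabla f:G\to\mathfrak p$ by

$$
\langle\nabla f(x),A\rangle=\frac{d}{ds}f(xe^{sA})\Big|_{s=0},\qquad A\in\mathfrak p.
$$

Then $\nabla(h*f)=h*\nabla f$. If $f$ is a function on $M$, then

$$
\nabla f(xu)=\mathrm{Ad}(u^{-1})\nabla f(x),\qquad u\in H, \tag{8}
$$

so $|\nabla f|$ is also a function on $M$. If in addition $\nabla f=0$, then $f$ is annihilated by $\mathfrak p$ and $\mathfrak h$, hence by $\mathfrak g$, and is constant. Thus $N_i=\int|\nabla f_i|$ is positive for $i=1,2$.

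Differentiate the two equations (7), take inner products with $\nabla f_1$ and $\nabla f_2$ respectively, and integrate. For both $i=1$ and $i=2$ this gives

$$
\varepsilon\int\frac{|\nabla f_i|^2}{f_i(1-f_i)}
=\iint h(xy^{-1})\langle\nabla f_1(x),\nabla f_2(y)\rangle\,dx\,dy. \tag{9}
$$

Denote this common value by $\rho N_1N_2$. Put

$$
\psi_i=|\nabla f_i|/N_i,\qquad \kappa=T(\psi_1,\psi_2).
$$

We shall obtain incompatible bounds on $\rho$.

*Step 3: second variation.* The functions $\psi_i$ are bounded and have integral $1$. For real $s_1,s_2$ and small $|\tau|$, the pair $(f_1+\tau s_1\psi_1,\ f_2+\tau s_2\psi_2)$ is therefore admissible. The second derivative of $\mathcal F$ at $\tau=0$ is non-positive. Using $\eta''(t)=-1/(t(1-t))$ and (9), this reads

$$
2s_1s_2(\kappa-W_{\alpha\beta})-\rho\Big(\frac{N_2}{N_1}s_1^2+\frac{N_1}{N_2}s_2^2\Big)
\le W_{\alpha\alpha}s_1^2+W_{\beta\beta}s_2^2-2\varepsilon(s_1^2+s_2^2).
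$$

Choose $s_1^2=N_1/N_2$ and $s_2^2=N_2/N_1$, with signs that make the first term non-negative. Then $|s_1s_2|=1$. By Lemma 7 and the inequality between arithmetic and geometric means, the right side is at most $-2\iota(\phi)-4\varepsilon$. Hence

$$
\rho\ge\iota(\phi)+|\kappa-W_{\alpha\beta}|+2\varepsilon. \tag{10}
$$

*Step 4: averaging over the stabilizer.* Let $\nu_i=\nabla f_i/|\nabla f_i|$ where $\nabla f_i\ne0$. The other points do not contribute to the integrals below. Put $t=\cos\phi$. Since $0\le h\le1$,

$$
h(xy^{-1})\langle\nu_1(x),\nu_2(y)\rangle\le t\,h(xy^{-1})+\big(\langle\nu_1(x),\nu_2(y)\rangle-t\big)_+ .
$$

Multiply by $\psi_1(x)\psi_2(y)$ and integrate to get

$$
\rho\le t\kappa+\iint\psi_1(x)\psi_2(y)\big(\langle\nu_1(x),\nu_2(y)\rangle-t\big)_+\,dx\,dy .
$$

In the last integral replace $y$ by $yu$ and average over $u\in H$. By (8) the weight $\psi_2(y)$ is unchanged, while $\nu_2(y)$ becomes $\mathrm{Ad}(u^{-1})\nu_2(y)$. Theorem 4, for $H$ acting on $\mathfrak p$, shows that the integral is at most $E(\omega_{k-1}-t)_+$. With (6) and $W_{\alpha\beta}=v_{k-1}(\phi)$ we obtain

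$$
\rho\le\iota(\phi)+t(\kappa-W_{\alpha\beta}).
$$

As $|t|\le1$, this contradicts (10). ∎

**Theorem 9.** *Let $M=G/H$ be $k$-isotropic. For non-negative measurable functions $f_1,f_2$ on $M$ and $h$ on $G$,*

$$
\int_M f_1\cdot(h*f_2)\le\int_{S^k}f_1^\sharp\cdot(h^\sharp*f_2^\sharp). \tag{11}
$$

*If $P$ on $G$ and $Q$ on $M$ are distributions with densities $p$ and $q$, then*

$$
p*q\prec p^\sharp*q^\sharp,\qquad\text{and hence}\qquad D(P*Q)\le D(P^\sharp*Q^\sharp).
$$

*For $G=SO(k+1)$ and $M=S^k$, equality holds when the functions are symmetric decreasing.*

*Proof.* Write each of the three functions as $f=\int_0^\infty 1_{\{f>t\}}\,dt$. Apply Proposition 8 to each triple of level sets and integrate. By (2) this gives (11).

For $t\ge0$ let $A=\{p*q>t\}$. Then

$$
\int(p*q-t)_+=\int 1_A\cdot(p*q-t)\le\int 1_A^\sharp\cdot(p^\sharp*q^\sharp-t)\le\int(p^\sharp*q^\sharp-t)_+ .
$$

The last assertion was noted in Section 2. ∎

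The relation $\prec$ gives the same comparison for every Csiszár $f$-divergence and every Rényi divergence of positive order. We record three special cases.

**Corollary 10.** *Let $k\ge2$, and let $f_1,f_2$ be non-negative measurable functions on $S^k$. Let $q$ be any non-negative measurable function of the angle, regarded as the function $q(\angle(\cdot,o))$ on $S^k$. Then*

$$
\iint f_1(x)f_2(y)\,q(\angle(x,y))\,dx\,dy\le\iint f_1^\sharp(x)f_2^\sharp(y)\,q^\sharp(\angle(x,y))\,dx\,dy .
$$

*Proof.* With $h(g)=f_2(go)$ the left side equals $\int f_1\cdot(h*q)$. ∎

**Corollary 11.** *Let $M=G/H$ be $k$-isotropic, and let $C\subseteq G$ and $B\subseteq M$ be compact sets of positive measure. Then*

$$
r_k(U(CB))\ge\min\{\pi,\ r_k(U(C))+r_k(U(B))\}.
$$

*On $S^k$ equality is attained for all values of $U(C)$ and $U(B)$.*

*Proof.* Let $\alpha,\beta,\gamma$ be the measures of $CB$, $B$ and $C$. The function $1_C*1_B$ vanishes outside $CB$, so Proposition 8 gives $\beta\gamma\le W(\alpha,\beta,\gamma)$.

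Suppose $r_k(\alpha)<\min\{\pi,r_k(\beta)+r_k(\gamma)\}$. Then a non-empty open set of nearly flat triangles has two sides shorter than $r_k(\beta)$ and $r_k(\gamma)$, and a third side longer than $r_k(\alpha)$. Hence $W(\alpha,\beta,\gamma)<\beta\gamma$, a contradiction.

Equality holds when $B$ is a cap around $o$ and $C=\{g:\angle(go,o)\le r\}$. ∎

**Example 12.** If compact sets $C\subseteq SO(3)$ and $B\subseteq S^2$ both have measure $\alpha\le1/2$, then $U(CB)\ge4\alpha(1-\alpha)$. Breuillard and Green conjectured the same bound for the product of a subset of $SO(3)$ with itself; see [12].

For convolutions with three factors the theorem applies to the group itself.

**Corollary 13.** *For any absolutely continuous distributions $P,S,Q$ on $SU(n)$, $n\geq2$,*

$$
D(P*S*Q)\le D\big((P\otimes Q)^\sharp*S^\sharp\big),
$$

*where the rearrangements are taken on $S^{2n-1}$.*

*Proof.* Use the two-sided action in Example 3. Inversion does not change the distribution of the values of a density. ∎

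## 6. Rate of convergence

The comparison can be iterated. At every step a random walk on $M$ is at least as close to uniform as the corresponding isotropic walk on the sphere.

**Theorem 14.** *Let $M=G/H$ be $k$-isotropic. For probability densities $p_1,\dots,p_m$ on $G$ and $q$ on $M$,*

$$
p_m*\dots*p_1*q\ \prec\ p_m^\sharp*\dots*p_1^\sharp*q^\sharp .
$$

*Proof.* By Lemma 7 the right side is symmetric decreasing for every $m$. It is therefore enough to show that $f\prec\tilde f$, with $\tilde f$ symmetric decreasing, implies $p*f\prec p^\sharp*\tilde f$.

For measurable $A\subseteq M$, the function $p^\sharp*1_A^\sharp$ is symmetric decreasing, and so is a mixture of cap indicators. The cap integrals of $f^\sharp$ are at most those of $\tilde f$. By (11) and the symmetry of (2),

$$
\int_A p*f\le\int f^\sharp\cdot(p^\sharp*1_A^\sharp)\le\int\tilde f\cdot(p^\sharp*1_A^\sharp)=\int1_A^\sharp\cdot(p^\sharp*\tilde f).
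$$

Now take $A=\{p*f>t\}$ as in the proof of Theorem 9. ∎

For convolution powers on the group no condition on stabilizers is needed.

**Theorem 15.** *Let $G$ be a non-trivial compact connected Lie group, and let $P$ be a distribution on $G$ with $0<D(P)<\infty$. Put $\lambda=\lambda_{k(G)}(D(P))$.*

1. *Convolution by $P$, from either side, has norm at most $\lambda$ on the functions in $L^2(G)$ with mean zero.*
2. *There is a constant $C_P$ such that $D(P^{*m})\le C_P\lambda^{2m}$ for all $m\ge1$.*
3. *On $SO(n)$, $n\ne4$, every value of $D(P)$ is taken by a distribution with $D(P^{*m})\ge\frac12\lambda^{2m}$ for all $m$.*

*Proof.* By (5), $\Vert\int\pi(g)\,dP(g)\Vert\le\lambda$ for every non-trivial irreducible representation $\pi$. A unitary representation is here regarded as an orthogonal one. The Peter–Weyl theorem gives the first statement.

For the second, write $P=P'+P''$, where $P'$ is the restriction of $P$ to $\{dP/dU\le N\}$. Choose $N$ so large that the mass $\delta$ of $P''$ is at most $\lambda^2$. Expanding according to the first occurrence of $P'$ gives

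$$
P^{*m}=(P'')^{*m}+\sum_{j=0}^{m-1}(P'')^{*j}*P'*P^{*(m-1-j)} .
$$

The sum has a density $f$ with integral $1-\delta^m$. By the first statement,

$$
\Vert f-(1-\delta^m)\Vert_2\le N\sum_{j=0}^{m-1}\delta^j\lambda^{m-1-j}\le\frac{N\lambda^{m-1}}{1-\lambda}.
$$

Divergence is convex, does not increase under convolution, and is bounded by $\chi^2$-divergence. Therefore

$$
D(P^{*m})\le\delta^mD(P''/\delta)+\frac{N^2\lambda^{2m-2}}{(1-\lambda)^2(1-\delta)} .
$$

The first term is absent if $\delta=0$. Otherwise $D(P''/\delta)$ is finite because $D(P)$ is. This proves the second statement.

For the third, take the distribution $P_s$ of Section 3 with the prescribed divergence. By symmetry and equality in (5), $\int go\,dP_s(g)=\lambda o$. Hence $\int\langle go,o\rangle\,dP_s^{*m}(g)=\lambda^m$, whereas the same integral against $U$ is zero. Pinsker's inequality gives $D(P_s^{*m})\ge\frac12\lambda^{2m}$. ∎

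**Example 16.** Let $P$ be uniform on a set of measure $\alpha>0$ in $SO(n)$, $n\ne4$. By (4), the norm in the first statement is at most $\sqrt{2\log(1/\alpha)/n}$. A bound of this order was proved in [7, Theorem 2.1] for large $n$ and symmetric sets with $\alpha\ge e^{-cn}$.

## 7. Discussion

Dimension entered our arguments twice, and both times through symmetry. In Theorem 4 the translates of a worst case supply $k$ eigenvectors of a positive operator. In Proposition 8 they supply the identity (9), and the linear comparison for the stabilizer, with $S^{k-1}$, becomes a non-linear comparison for the space, with $S^k$. No reflections are used, which is why the result extends beyond spheres.

Two questions remain. We have not determined all cases of equality in (1). Also, Step 4 of the proof of Proposition 8 has nothing to average over when $H$ is trivial. It is natural to conjecture that (11) nevertheless holds for $M=G$ with $k=k(G)$. Theorem 4 is the linear version of this conjecture, and for $SO(3)$ the conjecture would imply that of Breuillard and Green.
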